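# Short Proofs for the Phase Transition of Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Maleki and Montanari analyzed approximate message passing (AMP) through a scalar recursion called state evolution. Their main theorem says that this recursion tends to zero exponentially fast below an explicit sparsity threshold, and does not tend to zero above it.

We derive the theorem, for all three of their signal models at once, from one property of the thresholding functions: their slopes are zero or one. The proof differentiates no risk function and uses neither concavity nor minimax theory. It gives the exact rate of convergence.

We also give a short proof that state evolution describes the actual algorithm for Gaussian matrices, a fact first established by Bayati and Montanari. We construct the limiting process first and build the measurement matrix from it by Bartlett's decomposition. No covariance matrix is inverted, and no non-degeneracy condition arises.

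## I. Introduction and overview

In compressed sensing one observes $y=Ax_0$, where $A$ is an $n\times N$ matrix with $n\le N$, and seeks to recover the structured vector $x_0$. The AMP algorithm of Donoho, Maleki and Montanari [1] starts from $x^0=0$, $z^{-1}=0$, $\hat\beta_0=0$ and computes

$$
\begin{aligned}
z^t&=y-Ax^t+\hat\beta_t z^{t-1}, & u^t&=x^t+A^*z^t,\\
x^{t+1}&=\eta(u^t;\theta_t), & \hat\beta_{t+1}&=\frac1n\sum_{i=1}^N\eta'(u^t(i);\theta_t).
\end{aligned}\tag{1}
$$

Here $A^*$ is the transpose, $\eta(\cdot\,;\theta)$ is a thresholding function applied to each coordinate, and $\eta'$ is its derivative, set to zero at the kinks. The time indices follow [2].

The main theorem of [1], numbered I.3 there and here, locates the phase transition of a recursion that models the mean squared error (MSE) of (1). Section II contains its entire proof, including the formula for the threshold.

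Two further claims give the theorem its meaning. The recursion describes the true MSE, and its threshold equals that of linear programming. Both were numerical findings in [1] and were proved later. Section III gives a new proof of the first, and Appendix B records the standard argument for the second. Section II depends on neither.

### A. Three Signal Models

Each model $\chi$ has a set $\mathcal X$ of allowed values, a set $S$ of *corners*, and a nonlinearity.

| $\chi$ | $\mathcal X$ | $S$ | $\eta(u;\theta)$ | $\kappa$ |
|---|---|---|---|---|
| $+$ | $[0,\infty)$ | $\{0\}$ | $(u-\theta)_+$ | 1 |
| $\pm$ | $\mathbb R$ | $\{0\}$ | $\mathrm{sign}(u)(\lvert u\rvert-\theta)_+$ | 2 |
| $\Box$ | $[-1,1]$ | $\{-1,1\}$ | $\max(-1,\min(u,1))$ | 1 |

Fix an undersampling ratio $\delta\in(0,1]$ and a sparsity $\rho\in[0,1]$, and put $\epsilon=\rho\delta$. A random variable $X\in\mathcal X$ is *admissible* if $\mathbb P\{X\notin S\}=\epsilon$ and $0<\mathbb EX^2<\infty$.

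### B. State Evolution

Let $Z\sim\mathsf N(0,1)$ be independent of $X$, and let $\lambda\ge0$ be a tuning parameter. The model $\Box$ has no threshold to tune, and there we always take $\lambda=0$. The *formal MSE* is defined by $\sigma_0^2=\mathbb EX^2$ and

$$
\sigma_{t+1}^2=\Psi(\sigma_t^2),\qquad
\Psi(\sigma^2)=\mathbb E\Big[\eta\Big(X+\frac{\sigma}{\sqrt\delta}Z;\lambda\sigma\Big)-X\Big]^2 .
$$

Choose an admissible $X$ for each $\rho\in(0,1]$. The threshold $\rho_{\rm SE}(\delta;\chi,\lambda)$ is the supremum of those $\rho$ for which $\Psi(\sigma^2)<\sigma^2$ on $(0,\mathbb EX^2]$, with $\sup\emptyset=0$. Its supremum over $\lambda$ is $\rho_{\rm SE}(\delta;\chi)$. A maximizing $\lambda$ is an *optimal tuning*.

Write $\alpha=\lambda\sqrt\delta$, and let $\phi,\Phi$ be the standard normal density and distribution function. Set

$$
m_\alpha=\mathbb E(Z-\alpha)_+^2=(1+\alpha^2)\Phi(-\alpha)-\alpha\phi(\alpha),
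$$

$$
D_\alpha=1+\alpha^2-\kappa m_\alpha,\qquad
\rho_\alpha=\frac{1-\kappa m_\alpha/\delta}{D_\alpha}.
$$

Since $m_\alpha\le 1/2$, we have $D_\alpha>0$ and $\rho_\alpha\le1$, unless $\chi=\pm$ and $\alpha=0$. In that case we set $\rho_0=-\infty$.

**Proposition I.1.** *For every choice of the admissible variables, $\rho_{\rm SE}(\delta;\chi,\lambda)=\max(\rho_\alpha,0)$. Consequently*

$$
\rho_{\rm SE}(\delta;\chi)=\sup_{\alpha\ge0}\rho_\alpha\quad(\chi=+,\pm),\qquad
\rho_{\rm SE}(\delta;\Box)=(2-1/\delta)_+ .
$$

### C. State Evolution Describes AMP

Let $N\to\infty$ with $n/N\to\delta$, and let $A$ have independent $\mathsf N(0,1/n)$ entries. Let $x_0=x_0(N)$ be deterministic. Assume that its empirical distribution converges weakly to the law of an admissible $X$, and that $\|x_0\|^2/N\to\mathbb EX^2$.

Run (1) with $\theta_t=\lambda\hat\sigma_t$. Here $\hat\sigma_t$ is either the estimate $\|z^t\|/\sqrt N$ or a deterministic nonnegative number tending to $\sigma_t$.

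**Theorem I.2.** *Fix $t$, and put $Y_t=(X,\,X+\sigma_tZ/\sqrt\delta,\,\lambda\sigma_t)$. Let $\psi$ be a Borel function of at most quadratic growth that is almost surely continuous at $Y_t$. Then, almost surely,*

$$
\frac1N\sum_{i=1}^N\psi\big(x_0(i),u^t(i),\theta_t\big)\longrightarrow\mathbb E\,\psi(Y_t).
$$

*In particular, $\|x^t-x_0\|^2/N\to\sigma_t^2$ almost surely.*

Bayati and Montanari [2] proved state evolution by Bolthausen's method [3]. They condition $A$ on all earlier products with $A$ and $A^*$, and control the resulting regression coefficients by induction. Degenerate cases are treated in [4] by an additional perturbation argument. Lu [5] and Li and Wei [6] work in adaptively chosen orthonormal bases.

The closest predecessor of our proof, and the simplest we know, is the coupling of Reeves [7]. From it we take the idea of orthogonalizing along a comparison process instead of the true iterates. Its bounds are stated for symmetric matrices and a positive definite state evolution covariance. To reach (1), one must still symmetrize, deal with that hypothesis, and account for the empirical coefficients $\hat\beta_t$ and $\theta_t$.

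We use instead the fact that (1) sees $A$ only through $A^*A$. After a rotation, the residuals $z^t$ become asymptotically deterministic vectors with finitely many nonzero coordinates. Only one family of Gaussian vectors remains, and the induction is a direct substitution into (1).

### D. The Optimally Tuned Phase Transition

**Theorem I.3.** *Let $\chi\in\{+,\pm,\Box\}$ and $\delta\in(0,1]$, and let $X$ be admissible.*

*(a) Suppose $\rho<\rho_{\rm SE}(\delta;\chi)$. Take an optimal tuning or, more generally, any $\lambda$ with $\rho_\alpha>\rho$. Then for all $t\ge0$,*

$$
\sigma_t^2\le\sigma_0^2\,e^{-bt},\qquad\text{where}\quad e^{-b}=1-D_\alpha(\rho_\alpha-\rho)\in(0,1).
$$

*The exponent does not depend on the law of $X$. It is exact, in that $\sigma_{t+1}^2/\sigma_t^2\to e^{-b}$.*

*(b) Suppose $\rho>\rho_{\rm SE}(\delta;\chi)$. Then $\sigma_t^2$ does not tend to zero, for any tuning.*

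The statement in [1] allows $\delta\in[0,1]$. At $\delta=0$ the map $\Psi$ is undefined. At $\delta=1$, $\chi=\pm$, no optimal tuning exists, and the general form of (a) covers this case.

The proof in [1] computes $\Psi'$ by Stein's lemma and then establishes concavity model by model. Donoho, Johnstone and Montanari [8] pass through the minimax risk of thresholding [9], with a modification for $\Box$. Oymak and Hassibi [10] identify the worst-case risk of a convex denoiser as a mean squared distance to a subdifferential, attained in the small-noise limit.

Inequality (2) below is the scalar case of [10, Lemma 4.2], and (3) and (4) are versions of the identity in [10]. The simplification is in their proof. For these nonlinearities the inequality is just the Lipschitz property, and it becomes an exact equality at small noise. Thus no optimality conditions or approximation argument are needed.

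## II. Details About the MSE Map

In each model, $\eta(\cdot\,;\theta)$ is continuous and nondecreasing. It has slope one wherever its value is not a corner, and is flat elsewhere.

### A. A Pointwise Bound

Put $\tau=\sigma/\sqrt\delta>0$, so that the threshold is $\lambda\sigma=\alpha\tau$. For $x\in\mathcal X$, let $I_\alpha(x)$ be the set of noise values $w$ that cause no error, meaning $\eta(x+\tau w;\alpha\tau)=x$. This is an interval that does not depend on $\tau$:

| $\chi$ | $x\notin S$ | $x\in S$ |
|---|---|---|
| $+$ | $\{\alpha\}$ | $(-\infty,\alpha]$ |
| $\pm$ | $\{\alpha\,\mathrm{sign}\,x\}$ | $[-\alpha,\alpha]$ |
| $\Box$ | $\{0\}$ | $\{w:xw\ge0\}$ |

The mean squared distance from $Z$ to this interval is $1+\alpha^2$ for $x\notin S$, and $\kappa m_\alpha$ for $x\in S$. Hence

$$
M_\alpha:=\mathbb E\,\mathrm{dist}(Z,I_\alpha(X))^2=\epsilon(1+\alpha^2)+(1-\epsilon)\kappa m_\alpha>0 .
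$$

Let $\bar w$ be the point of $I_\alpha(x)$ nearest to $w$. Since $x=\eta(x+\tau\bar w;\alpha\tau)$ and $\eta$ is 1-Lipschitz,

$$
\frac{|\eta(x+\tau w;\alpha\tau)-x|}{\tau}\le|w-\bar w|=\mathrm{dist}(w,I_\alpha(x)).\tag{2}
$$

Squaring and averaging over $(x,w)=(X,Z)$ gives

$$
0<\Psi(\sigma^2)\le\frac{M_\alpha}{\delta}\,\sigma^2\qquad(\sigma>0).\tag{3}
$$

The first inequality holds because $Z\notin I_\alpha(X)$ with positive probability.

### B. Tightness at Small Noise

For fixed $x$ and $w$, (2) is an equality for all sufficiently small $\tau$. This is clear if $w=\bar w$. Otherwise, as the argument moves from $x+\tau\bar w$ to $x+\tau w$, the value of $\eta$ leaves $x$ at once and moves monotonically by at most $\tau|w-\bar w|$. For small $\tau$ it reaches no point of $S\setminus\{x\}$, so the slope is one along the whole way.

Dominated convergence, with (2) as the bound, now yields

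$$
\lim_{\sigma\downarrow0}\frac{\Psi(\sigma^2)}{\sigma^2}=\frac{M_\alpha}{\delta}.\tag{4}
$$

### C. The Threshold and Optimal Tuning

*Proof of Proposition I.1 and Theorem I.3.* If $\chi=\pm$ and $\alpha=0$, then $\Psi(\sigma^2)=\sigma^2/\delta$. The formal MSE never decreases, in agreement with both statements. In every other case the definitions give

$$
\frac{M_\alpha}{\delta}=1-D_\alpha(\rho_\alpha-\rho),\qquad D_\alpha>0.\tag{5}
$$

Suppose $\rho<\rho_\alpha$. Then $e^{-b}=M_\alpha/\delta<1$, and (3) gives $\Psi(\sigma^2)\le e^{-b}\sigma^2$ for every $\sigma>0$. Iterating proves the bound in (a), and (4) then gives the limiting ratio.

Suppose $\rho>\rho_\alpha$. Then (4) gives $\Psi(\sigma^2)>\sigma^2$ for all small $\sigma>0$. By (3), every $\sigma_t$ is positive. If this sequence tended to zero it would eventually be increasing, which is impossible.

These two cases identify the threshold as $\max(\rho_\alpha,0)$. For $\chi=+,\pm$ we have $\rho_\alpha>0$ for large $\alpha$, and for $\Box$ we have $\rho_0=2-1/\delta$. This proves the proposition. Finally, $\rho>\rho_{\rm SE}(\delta;\chi)$ puts every tuning in the second case, which proves (b). $\blacksquare$

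Since $M_\alpha$ is nondecreasing in $\epsilon$, the bound in (a) also holds whenever $\mathbb P\{X\notin S\}\le\rho\delta$.

An optimal tuning exists unless $(\chi,\delta)=(\pm,1)$. Indeed, for $\chi=+,\pm$ the function $\rho_\alpha$ is continuous where finite, is positive for large $\alpha$, and tends to zero at infinity. For $\chi=\pm$ and $\delta<1$ it tends to $-\infty$ as $\alpha\downarrow0$. In the exceptional case, $\rho_\alpha<1$ and $\rho_\alpha\to1$ as $\alpha\downarrow0$.

## III. Details About the AMP Iteration

We prove Theorem I.2 for all $t$ up to a fixed $T$. Besides Hoeffding's inequality and chi-square tail bounds, we use three standard facts.

* *Stein's identity.* If $f$ is Lipschitz, then $\mathbb E\,Zf(Z)=\mathbb Ef'(Z)$.
* *The norm of a Gaussian matrix* [11, Theorem II.13]. We have $\mathbb P\{\|A\|>2+\sqrt{N/n}\}\le e^{-n/2}$.
* *Wasserstein convergence* [12, Definition 6.8 and Theorem 6.9]. On $\mathbb R^d$, convergence in $W_2$ is equivalent to weak convergence together with convergence of the second moment. It implies uniform integrability of $\|\cdot\|^2$.

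### A. The Limiting Process

Let $G_0,\dots,G_T$ be independent standard normals, independent of $X$. Let $\mathcal L_t$ be the space of Lipschitz functions of $(X,G_0,\dots,G_{t-1})$. Orthogonality refers to the pairing $\mathbb E\,FF'$.

Start from $Q_0=X$. Given $Q_t\in\mathcal L_t$, choose $V_t\in\mathcal L_t$ so that $V_0,\dots,V_t$ are orthonormal and $Q_t$ lies almost surely in their span. This is a Gram–Schmidt step. If $Q_t$ already lies in the previous span, any unit vector orthogonal to that span will do. One exists because $\mathcal L_t$ contains the $t+1$ orthogonal nonzero variables $X,G_0,\dots,G_{t-1}$.

Define the numbers $c_t(s)$ and the variables $H_t,Q_{t+1}\in\mathcal L_{t+1}$ by

$$
Q_t=\sum_{s\le t}c_t(s)V_s,\qquad
H_t=\frac1{\sqrt\delta}\sum_{s\le t}c_t(s)G_s,\qquad
Q_{t+1}=X-\eta(X+H_t;\lambda\sigma_t).
$$

Pad $c_t$ with zeros to a vector in $\mathbb R^n$, indexed from $0$, and put $c_{-1}=0$. The variable $H_t$ is independent of $X$ and has law $\mathsf N(0,\mathbb EQ_t^2/\delta)$. By induction,

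$$
\|c_t\|^2=\mathbb EQ_t^2=\sigma_t^2 .
$$

Put $\beta_0=0$ and $\beta_{t+1}=\delta^{-1}\mathbb E\,\eta'(X+H_t;\lambda\sigma_t)$. Stein's identity in the variable $G_s$ gives $\delta^{-1/2}\,\mathbb E\,G_sQ_t=-\beta_tc_{t-1}(s)$. Thus the variables $R_s=V_s+G_s/\sqrt\delta$ satisfy, for $s,t\le T$,

$$
\mathbb E\,R_sQ_t=c_t(s)-\beta_tc_{t-1}(s),\qquad
\sum_{s\le T}c_t(s)R_s=Q_t+H_t .\tag{6}
$$

The $R_s$ will be the first rows of the measurement matrix. The two identities (6) will describe multiplication by that matrix and by its transpose.

### B. Sampling the Limit

In this section, convergence of a random quantity to a deterministic limit means the following: for each neighborhood of the limit, the probability of lying outside it is at most $e^{-cN}$, for some $c>0$ and all large $N$. This notion depends only on the law at each $N$. It is preserved by forming tuples and applying continuous maps. By Borel–Cantelli it implies almost sure convergence. For vectors, write $a\approx a'$ if $\|a-a'\|/\sqrt N\to0$.

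Let $g_0,\dots,g_T$ be independent $\mathsf N(0,I_N)$ vectors. For $F=f(X,G_0,\dots,G_T)$ with $f$ a given Lipschitz function, define $[F]\in\mathbb R^N$ to have $i$-th coordinate

$$
f\big(x_0(i),g_0(i),\dots,g_T(i)\big).
$$

**Lemma III.1.** *Let $F_1,\dots,F_d\in\mathcal L_{T+1}$, and suppose $a_j\approx[F_j]$ for each $j$. If $\psi$ is Borel, has at most quadratic growth, and is almost surely continuous at $(F_1,\dots,F_d)$, then*

$$
\frac1N\sum_{i=1}^N\psi\big(a_1(i),\dots,a_d(i)\big)\to\mathbb E\,\psi(F_1,\dots,F_d).
$$

*Proof.* Let $\mu_N$ be the empirical law of $(x_0(i),g_0(i),\dots,g_T(i))$, and let $\mu$ be the law of $(X,G_0,\dots,G_T)$. For bounded continuous $\varphi$, the integral $\int\varphi\,d\mu_N$ is an average of independent bounded variables, and its mean tends to $\int\varphi\,d\mu$. It therefore converges by Hoeffding's inequality. The second moment of $\mu_N$ converges by the hypothesis on $x_0$ and a chi-square tail bound. Every $W_2$-neighborhood of $\mu$ contains one defined by finitely many of these integrals, so $\mu_N\to\mu$ in $W_2$.

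This convergence is preserved by the Lipschitz map $(F_1,\dots,F_d)$. Replacing each $[F_j]$ by $a_j$ then moves the empirical law by at most $\sum_j\|a_j-[F_j]\|/\sqrt N\to0$ in $W_2$. Finally, $\nu\mapsto\int\psi\,d\nu$ is $W_2$-continuous at the limit, by the continuous mapping theorem and uniform integrability. $\blacksquare$

In particular, $\langle a_1,a_2\rangle/N\to\mathbb EF_1F_2$. Also $[F]\approx[F']$ whenever $F=F'$ almost surely.

Let $v_0,\dots,v_T$ be the Gram–Schmidt orthonormalization of $[V_0],\dots,[V_T]$. If some $[V_s]$ lies in the current span, replace it by the first coordinate vector outside that span. Then $v_s$ depends only on $g_0,\dots,g_{s-1}$.

The Gram matrix of the vectors $[V_s]/\sqrt N$ tends to the identity. Near the identity, the Gram–Schmidt coefficients are continuous functions of this matrix. Hence

$$
\sqrt N\,v_s\approx[V_s].\tag{7}
$$

### C. Building the Matrix

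Let $P_s$ be the projection onto the orthogonal complement of $v_0,\dots,v_s$, with $P_{-1}=I$. Take $\xi_s\ge0$ with $\xi_s^2$ chi-square on $n-s$ degrees of freedom, and a standard Gaussian $(n-T-1)\times N$ matrix $\Gamma$. These are independent of one another and of $g_0,\dots,g_T$. Let $B$ be the $n\times N$ matrix with rows

$$
r_s=\frac{\xi_sv_s+P_sg_s}{\sqrt n},\qquad s=0,\dots,T,
$$

followed by the rows of $\Gamma P_T/\sqrt n$.

The next lemma is Bartlett's decomposition [13] in an adaptively chosen basis. A related adaptive property of Wishart matrices is used for query lower bounds in [14].

**Lemma III.2.** *The matrices $B^*B$ and $A^*A$ have the same law.*

*Proof.* Let $\Gamma_m$ be a standard Gaussian $m\times N$ matrix. Fix an orthogonal projection $P$ and a unit vector $v$ in its range, and put $P'=P-vv^*$. Then

$$
\Gamma_mP=(\Gamma_mv)v^*+\Gamma_mP',
$$

where $\Gamma_mv$ and $\Gamma_mP'$ are independent. Multiply on the left by an orthogonal matrix, depending only on $\Gamma_mv$, that sends $\Gamma_mv$ to the positive first axis. This changes neither the Gram matrix nor the conditional law of $\Gamma_mP'$. So the Gram matrix of $\Gamma_mP$ has the same law as that of

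$$
\begin{pmatrix}(\xi v+P'g)^*\\ \Gamma_{m-1}P'\end{pmatrix}.
$$

Here $\xi^2$ is chi-square on $m$ degrees of freedom, $g\sim\mathsf N(0,I_N)$, and $\xi,g,\Gamma_{m-1}$ are independent.

Start from $\Gamma_n=\sqrt nA$. For $s=0,\dots,T$, make this replacement in the remaining block of rows, with $(m,P,v)=(n-s,P_{s-1},v_s)$. At step $s$ we condition on $(\xi_j,g_j)_{j<s}$, which fixes $P_{s-1}$, $v_s$ and the earlier rows. Each step preserves the law of the full Gram matrix, and the last produces $\sqrt nB$. $\blacksquare$

By (7) and Lemma III.1, $\langle v_j,g_s\rangle/\sqrt N\to\mathbb EV_jG_s=0$ for $j\le s$. Thus $P_sg_s\approx g_s$. Since $\xi_s/\sqrt n\to1$ and $n/N\to\delta$, we obtain

$$
\sqrt N\,r_s\approx[R_s].
$$

Now (6) gives, for $t\le T$,

$$
q\approx[Q_t]\ \Longrightarrow\ Bq\approx\sqrt N\,(c_t-\beta_tc_{t-1}),\tag{8}
$$

$$
z\approx\sqrt N\,c_t\ \Longrightarrow\ B^*z\approx[Q_t+H_t].\tag{9}
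$$

To see this, note that $\|B\|$ has the law of $\|A\|$, so $B$ and $B^*$ preserve the relation $\approx$. In (8) we may therefore take $q=\sqrt N\sum_jc_t(j)v_j$. Then $P_Tq=0$, so only the coordinates $s\le T$ of $Bq$ can be nonzero. For those, $\langle r_s,q\rangle/\sqrt N\to\mathbb ER_sQ_t$. In (9) we may take $z=\sqrt Nc_t$, and then $B^*z=\sum_sc_t(s)\sqrt N r_s$.

### D. The Induction

*Proof of Theorem I.2.* In (1) we have $z^t=Ap^t$, where $p^{-1}=0$ and $p^t=x_0-x^t+\hat\beta_tp^{t-1}$. Inductively, $x^t$, $u^t$, $\|z^t\|$, $\theta_t$ and $\hat\beta_t$ depend on $A$ only through $A^*A$. By Lemma III.2 we may run the algorithm with the matrix $B$ and data $y=Bx_0$.

We claim that

$$
x_0-x^t\approx[Q_t],\qquad z^{t-1}\approx\sqrt N\,c_{t-1},\qquad\hat\beta_t\to\beta_t .\tag{10}
$$

This is trivial for $t=0$. Assume it for some $t\le T$. By (8) and then (9),

$$
\begin{aligned}
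z^t&=B(x_0-x^t)+\hat\beta_tz^{t-1}\approx\sqrt N\,(c_t-\beta_tc_{t-1})+\sqrt N\,\beta_tc_{t-1}=\sqrt N\,c_t,\\
u^t&=x^t+B^*z^t\approx[X-Q_t]+[Q_t+H_t]=[X+H_t].
\end{aligned}
$$

The first line gives $\|z^t\|/\sqrt N\to\sigma_t$, so $\theta_t\to\lambda\sigma_t$ under either rule. The second line and Lemma III.1 then give the assertion of the theorem at time $t$.

Since $\eta$ is jointly Lipschitz in $(u,\theta)$, we also have $x_0-x^{t+1}\approx[Q_{t+1}]$. By (3), $\sigma_t>0$, so $X+H_t$ has a density and almost surely avoids the kinks of $\eta(\cdot\,;\lambda\sigma_t)$. Taking $\psi=\eta'$ therefore gives $\hat\beta_{t+1}\to\beta_{t+1}$. This proves (10) at time $t+1$. $\blacksquare$

## IV. Discussion

### A. The Phase Transition of the Algorithm

By Theorem I.2, both parts of Theorem I.3 hold for the almost sure limit of the true error $\|x^t-x_0\|^2/N$, where $N\to\infty$ at fixed $t$. By Appendix B, the boundary between the two phases is that of linear programming. The boundaries agree because both are determined by the mean squared distance from a Gaussian to the intervals $I_\alpha(x)$.

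### B. Connection with Minimax Risk

For $\chi=+,\pm$, reducing the noise is equivalent to scaling up $X$. Hence (3) and (4) show that $M_\alpha$ is the worst-case risk of thresholding at level $\alpha$ in unit noise, over signals with $\mathbb P\{X\ne0\}\le\epsilon$. By (5), the condition $\rho<\rho_{\rm SE}$ says that the minimax risk $\inf_\alpha M_\alpha$ is below $\delta$. The relation found in [1] and developed in [8] is thus a consequence of the proof.

### C. Other Algorithms and Matrices

Section III uses only that $\eta$ is Lipschitz, that $\eta'$ is almost surely continuous at the limit, and that $\sigma_t>0$. The cancellation of the memory term by the Stein term in (6) is the familiar one; a diagrammatic version appears in [15].

The argument does rely on Gaussian entries and on the linearity of the residual update. The theorems of [2], [4] and [7] cover more general iterations, and [6] and [7] give finite-sample rates. We do not recover those extensions, or the universality over matrix ensembles observed in [1] and studied in [16].

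## Appendix

### A. Other Thresholds and Observables

One may also set the threshold from the expected error, $\hat\sigma_t^2=\mathbb E\|x^t-x_0\|^2/N$, as in [1]. Theorem I.2 covers this choice by induction on $t$. Indeed, $|\eta(u;\theta)|\le|u|$ and $0\le\hat\beta_t\le N/n$, so $\|x^t-x_0\|^2/N$ is bounded by a fixed polynomial in $\|A\|$. It is therefore uniformly integrable, and its expectation tends to $\sigma_t^2$.

False alarm and missed detection rates involve bounded test functions with a factor $\mathbf 1\{x=0\}$, which is discontinuous at an atom of $X$. Suppose that the fraction of zeros in $x_0$ tends to $\mathbb P\{X=0\}$. Replace that factor by $(1-|x|/a)_+$ and apply Theorem I.2. The limiting error is at most a constant times $\mathbb P\{0<|X|<a\}$, which vanishes as $a\downarrow0$. So these rates also converge to their formal values.

### B. Agreement with Linear Programming

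The linear programs of [1] minimize $\|x\|_1$ over $\{x\in\mathcal X^N:Ax=y\}$ for $\chi=+,\pm$, and seek any point of that set for $\Box$. Their thresholds were found by Donoho and Tanner (see [17]). For the agreement with $\rho_{\rm SE}$, see [16] and [18]. The argument below is not new. It follows the convex-geometric approach of [18], [19] and [20].

We use Gordon's escape theorem [21] in the following form (see [19, Section 3]). Let $C\subset\mathbb R^N$ be a closed convex cone with polar $C^\circ$, let $g\sim\mathsf N(0,I_N)$, and suppose $d^2:=\mathbb E\,\mathrm{dist}(g,C^\circ)^2<m-1$. Then the kernel of a standard Gaussian $m\times N$ matrix meets $C\setminus\{0\}$ with probability at most $\exp\{-(\sqrt{m-1}-d)^2/2\}$.

Let $\delta,\rho\in(0,1)$, and let $x_0\in\mathcal X^N$ have $(\epsilon+o(1))N$ entries outside $S$. Set

$$
K=\bigcup_{\alpha}\ \prod_{i=1}^NI_\alpha(x_0(i)),\qquad M_*=\min_\alpha M_\alpha ,
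$$

where $\alpha\ge0$, and $\alpha=0$ for $\Box$. The set $K$ is a polyhedral cone and is not a subspace. From the table in Section II, $K^\circ$ consists of the directions in which one can leave $x_0$ within $\mathcal X^N$ without increasing the objective. So $x_0$ is the unique solution exactly when $\ker A\cap K^\circ=\{0\}$.

The functions $\alpha\mapsto N^{-1}\sum_i\mathrm{dist}(g(i),I_\alpha(x_0(i)))^2$ are convex. They converge pointwise in probability to $M_\alpha$, which is at least $\epsilon\alpha^2$. Their minima therefore converge to $M_*$. These minima are bounded by $\|g\|^2/N$, so their expectations converge too. Since $\|g\|^2=\mathrm{dist}(g,K)^2+\mathrm{dist}(g,K^\circ)^2$, we obtain

$$
\frac1N\mathbb E\,\mathrm{dist}(g,K)^2\to M_*,\qquad
\frac1N\mathbb E\,\mathrm{dist}(g,K^\circ)^2\to1-M_* .
$$

If $\rho<\rho_{\rm SE}$, then $M_*<\delta$ by (5). Gordon's theorem with $C=K^\circ$ and $m=n$ shows that recovery succeeds, except with exponentially small probability.

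If $\rho>\rho_{\rm SE}$, then $M_*>\delta$. The row space $L$ of $A$ is distributed as the kernel of a Gaussian $(N-n)\times N$ matrix. Gordon's theorem with $C=K$ gives $L\cap K=\{0\}$, except with exponentially small probability.

On that event recovery fails. Otherwise $\ker A\cap K^\circ=\{0\}$, and taking polars gives $L+K=\mathbb R^N$. Choose $w\in K$ with $-w\notin K$, and write $-w=\ell+w'$ with $\ell\in L$ and $w'\in K$. Then $w+w'$ is a nonzero point of $L\cap K$, a contradiction. Thus the threshold of linear programming is $\rho_{\rm SE}(\delta;\chi)$. $\blacksquare$
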